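# A Short Proof of the Greedy Bound for Monotone Submodular Maximization over Matroid Intersections

Claude

*Autonomous unpublished manuscript*

Goundan and Schulz (2007) proved that the greedy algorithm with an $\alpha$-approximate incremental oracle maximizes a normalized, nondecreasing, submodular function over an intersection of $M$ matroids to within a factor of $\alpha M+1$. We give a self-contained proof of this theorem, for all $\alpha\ge1$ and $M\ge1$, in about a dozen lines. The earlier proofs that we know assign each optimal element to an iteration in which it could have been selected, and then control the load of the iterations by LP duality, a backward recursion, or a sequence of exchanges. We construct no such assignment. We sort the optimal elements by their marginal values to the final greedy solution and bound every $M$th term of the list. The same argument applies to $p$-systems for real $p\ge1$, where the factor $\alpha p+1$ is reached after $\lceil r/p\rceil$ selections if some optimal solution has $r$ elements.

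*Key words:* greedy algorithm; submodular functions; matroid intersection; approximate oracles

*Subject classifications:* combinatorial optimization

## 1. Introduction

Submodular functions describe objectives with diminishing returns, and intersections of matroids describe many of the constraints under which such objectives are maximized. The most familiar method for these problems is the greedy algorithm. In packing and assignment applications, however, finding the best element to add can itself be NP-hard, so that each greedy choice is only approximately best.

The main theorem of Goundan and Schulz (2007, Theorem 3) bounds the effect of this inaccuracy. If each choice is within a factor of $\alpha$ of the best one, then the guarantee $M+1$ of Fisher et al. (1978), for a normalized, nondecreasing, submodular function over $M$ matroids, becomes $\alpha M+1$. In this paper, we give a simpler proof of that theorem.

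### 1.1. Preliminaries

Let $E$ be a finite set and $f:2^E\to\mathbb R$. We write $A+e$ for $A\cup\{e\}$, and $\rho_e(A)=f(A+e)-f(A)$ for the **marginal value** of $e$ to $A$. Throughout, $f$ is **normalized**, **nondecreasing** and **submodular**:

**(F0)** $f(\emptyset)=0$;

**(F1)** $f(A)\le f(B)$ for $A\subseteq B$;

**(F2)** $\rho_e(B)\le\rho_e(A)$ for $A\subseteq B$ and $e\in E$.

Property (F2) is usually stated for $e\notin B$. For $e\in B$ it follows from (F1), since then $\rho_e(B)=0$.

If the elements $t$ of a set $T$ are added to $A$ one at a time, then by (F2) each raises $f$ by at most $\rho_t(A)$. Together with (F1), this proves the familiar inequality of Nemhauser et al. (1978):

$$f(T)\le f(A\cup T)\le f(A)+\sum_{t\in T}\rho_t(A). \tag{1}$$

A pair $(E,\mathcal F)$ with $\mathcal F\subseteq 2^E$ is an **independence system** if it satisfies the first two conditions below, and a **matroid** if it satisfies all three:

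**(M1)** $\emptyset\in\mathcal F$;

**(M2)** every subset of a member of $\mathcal F$ belongs to $\mathcal F$;

**(M3)** whenever $A,X\in\mathcal F$ and $|X|>|A|$, some $e\in X\setminus A$ has $A+e\in\mathcal F$.

The members of $\mathcal F$ are called **independent**. An element $e$ is **admissible** for $A\in\mathcal F$ if $e\notin A$ and $A+e\in\mathcal F$. Otherwise, we say that $A$ **blocks** $e$. In particular, $A$ blocks its own elements.

### 1.2. Problem Description and Earlier Proofs

Given an independence system $(E,\mathcal F)$, we wish to approximate

$$z_{opt}=\max\{f(T):T\in\mathcal F\}.$$

Fix $\alpha\ge1$. The algorithm analyzed by Goundan and Schulz is the following.

> **GREEDY ALGORITHM**
>
> **Initialization:** Let the solution be $S:=\emptyset$ and the pool be $C:=E$.
>
> **Step 1:** If the pool is empty, return $S$.
>
> **Step 2:** Obtain from the incremental oracle an $e\in C$ with $\alpha\rho_e(S)\ge\rho_{e'}(S)$ for all $e'\in C$.
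>
> **Step 3:** Delete $e$ from $C$. If $S+e\in\mathcal F$, add $e$ to $S$. Go to Step 1.

Let $S_i$ be the solution after $i$ additions, so that $|S_i|=i$, and let $S=S_K$ be the output. Put $z_g=f(S)$, and call $\delta_i=f(S_{i+1})-f(S_i)\ge0$ the **gain** of iteration $i$, for $0\le i<K$. The gains sum to $z_g$.

By (M2), an element that has left the pool is blocked from then on. All admissible elements are therefore still in the pool, and so:

**(G1)** $\rho_e(S_i)\le\alpha\delta_i$ whenever $i<K$ and $e$ is admissible for $S_i$;

**(G2)** $S_K$ blocks every element.

We know of three ways in which this algorithm has been compared with an optimal solution $T$ over $M$ matroids.

Fisher et al. (1978) treated $\alpha=1$ by grouping the elements of $T$ according to when they leave the pool. A single group can be large, so they bounded the partial sums of the group sizes and applied a lemma proved by LP duality. That lemma requires nonincreasing gains. Goundan and Schulz (2007) extended the argument to all $\alpha$ by passing to the running minima of the gains.

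Calinescu et al. (2011, Appendix B) gave the proof closest to ours. It allows an approximate oracle and covers the more general $p$-systems. They partitioned $T$ into $K$ groups of size at most $M$, with each group admissible in its own iteration. The groups are built recursively from the last iteration to the first, under an invariant on the number of elements still unassigned. Gupta et al. (2010) and Jawaid and Smith (2012) followed this analysis, and Feldman et al. (2020) used a similar recursion. For one matroid, such an assignment already appears in Conforti and Cornuéjols (1984).

The third approach transforms $T$ into $S$ through a sequence of independent sets, inserting one greedy element and removing at most $M$ optimal elements at each stage. Mestre (2006) used it for linear functions. Feldman and Izsak (2014) and Feldman et al. (2017) used it for more general objectives, and it adapts readily to an approximate oracle.

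## 2. Motivation

All three approaches charge each optimal element to an iteration in which *that element* was available, and most of their work goes into showing that no iteration is overcharged. The textbook proof for a linear function over one matroid needs no such assignment (Rado (1957), Gale (1968), Edmonds (1971)). It sorts $T$ by weight and notes that *some* element among the $i+1$ heaviest is admissible for $S_i$. This proof is a natural benchmark, because the theorem we wish to prove contains the classical one.

**OBSERVATION 1.** *The bound $z_{opt}\le(\alpha+1)z_g$, for all matroids and all $\alpha\ge1$, implies that the exact greedy algorithm is optimal for nonnegative linear functions over matroids.*

*Proof.* Suppose that an exact run returns $B$ for weights $c\ge0$. Give each $b\in B$ a parallel copy of weight $c(b)/\alpha$. An $\alpha$-approximate oracle may repeat the exact run, except that it offers each copy just before its original. The output then consists of the copies. Hence $c(T)\le(\alpha+1)c(B)/\alpha$ for every independent set $T$ of the original matroid. Now let $\alpha\to\infty$. $\square$

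Two things appear to prevent us from using the textbook proof in general. First, the elements have no fixed weights. Second, the gains need not decrease. For example, let $a,b,a',b'$ have linear weights $1,2,3,4$, and allow at most one element from each of $\{a,a'\}$ and $\{b,b'\}$. For $\alpha=4$, the algorithm may select $a$ and then $b$, with gains $1$ and $2$.

Both difficulties disappear if we sort $T$ by the marginal values $\rho_t(S)$ to the *final* solution. By (1), these values add up to at least $z_{opt}-z_g$. By (F2), they are lower bounds on the marginal values in every iteration. Moreover, the only sequence that must be monotone is the one we sort, so the order of the gains is irrelevant.

The ingredients of this argument are classical. Besides the textbook comparison, we use the values $\rho_t(S)$, as Fisher et al. (1978) did, and a count of blocked elements that is in essence due to Jenkyns (1976) and Korte and Hausmann (1978). Fisher et al. and Goundan and Schulz use the same count in the language of spans. Our contribution is to observe that sorting by $\rho_t(S)$ makes the rest of the earlier proofs unnecessary. We are not aware of an earlier proof of the theorem along these lines.

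For completeness, Sections 3 and 4 derive the other two bounds of Goundan and Schulz by standard arguments, for which we claim no novelty. Section 5 contains the new proof and does not depend on those sections. Theorems 1–3 are numbered as in their paper.

## 3. The Bound over Uniform Matroids

Let $\mathcal F=\{A\subseteq E:|A|\le k\}$, where $1\le k\le|E|$, so that $K=k$. The argument is that of Nemhauser et al. (1978), with the factor $\alpha$ inserted as in Goundan and Schulz (2007).

**THEOREM 1.** *Over this uniform matroid, the GREEDY ALGORITHM satisfies*

$$z_g\ge\Big(1-\big(1-\tfrac1{\alpha k}\big)^k\Big)z_{opt}\ge\big(1-\exp(-1/\alpha)\big)z_{opt}.$$

*Proof.* For $i<k$, every element outside $S_i$ is admissible. Thus (1) and (G1) give $z_{opt}-f(S_i)\le\alpha k\delta_i$. Each addition therefore multiplies the gap $z_{opt}-f(S_i)$ by at most $1-1/(\alpha k)$, and the initial gap is $z_{opt}$. The second inequality follows from $1-x\le\exp(-x)$. $\square$

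## 4. The Locally Greedy Algorithm over Partition Matroids

Let $E$ be partitioned into classes $E_1,\dots,E_k$. Call a set independent if it has at most $l_h$ elements in each $E_h$, where we may assume $l_h\le|E_h|$. The *locally greedy* algorithm of Fisher et al. (1978) visits the classes in an arbitrary order and spends $l_h$ iterations on $E_h$. In each of them, it adds an unselected element of $E_h$ whose marginal value is within a factor of $\alpha$ of the best such element. We define $S_i$, $S$, $\delta_i$ and $z_g$ as before.

**THEOREM 2.** *Over a partition matroid, the locally greedy algorithm satisfies $z_{opt}\le(\alpha+1)z_g$.*

*Proof.* Let $T$ be optimal. For each $h$, pair the at most $l_h$ elements of $(T\setminus S)\cap E_h$ with distinct iterations spent on $E_h$. An element $t$ paired with iteration $i$ was a candidate in that iteration, so $\rho_t(S)\le\rho_t(S_i)\le\alpha\delta_i$. Elements of $T\cap S$ have $\rho_t(S)=0$. Inequality (1) now yields $z_{opt}\le z_g+\alpha\sum_i\delta_i=(\alpha+1)z_g$. $\square$

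## 5. The Bound over Matroid Intersections and Independence Systems

We now prove the main theorem.

**THEOREM 3 (Goundan and Schulz (2007)).** *Let $\mathcal F=\mathcal F_1\cap\dots\cap\mathcal F_M$, where $M\ge1$ and each $(E,\mathcal F_m)$ is a matroid. Let $f$ be normalized, nondecreasing and submodular, and let $\alpha\ge1$. Then every run of the GREEDY ALGORITHM satisfies*

$$z_{opt}\le(\alpha M+1)\,z_g.$$

*Proof.* Let $T$ be an optimal solution. We first count blocked elements.

**LEMMA 1.** *A set $A\in\mathcal F$ blocks at most $M|A|$ elements of $T$.*

Indeed, the elements of $T$ that $A$ blocks in the $m$th matroid form an independent set of that matroid. By (M3), there are at most $|A|$ of them. An element blocked in $\mathcal F$ is blocked in one of the $M$ matroids, which proves the lemma.

In particular, $|T|\le MK$ by (G2). List the numbers $\rho_t(S)$, $t\in T$, in nonincreasing order, and pad the list with zeros to obtain

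$$w_1\ge w_2\ge\dots\ge w_{MK}\ge0.$$

We claim that $w_{Mi+1}\le\alpha\delta_i$ for $0\le i<K$. This is clear if $w_{Mi+1}=0$. Otherwise, at least $Mi+1$ elements $t\in T$ have $\rho_t(S)\ge w_{Mi+1}$, and by Lemma 1 one of them is admissible for $S_i$. For this $t$, (F2) and (G1) give

$$w_{Mi+1}\le\rho_t(S)\le\rho_t(S_i)\le\alpha\delta_i. \tag{2}$$

Now apply (1), cut the list into $K$ runs of $M$ consecutive terms, and bound each term by the first one in its run:

$$z_{opt}-z_g\;\le\;\sum_{n=1}^{MK}w_n\;\le\;M\sum_{i=0}^{K-1}w_{Mi+1}\;\le\;\alpha M\sum_{i=0}^{K-1}\delta_i\;=\;\alpha M z_g.\qquad\square$$

### 5.1. Discussion on the Proof

The element $t$ in (2) is only a witness that the gain $\delta_i$ is large. It is not used up, and the same witness may serve in several iterations. This is why the iterations can be treated separately, with no record of which optimal elements have already been charged.

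In particular, the $K$ runs need not form a partition of the kind built by Calinescu et al. (2011). In the example of Section 2, we have $T=\{b',a'\}$, $w_1=4$ and $w_2=3$. The term $w_2$ belongs to $a'$ and is bounded by $\alpha\delta_1$, even though $S_1=\{a\}$ blocks $a'$. The witness is $b'$ in both iterations.

Each approach in Section 1.2 uses the greedy rule, submodularity in a form such as (1), and a matroid fact at least as strong as Lemma 1. Beyond these, we use only a sorted list. Compared with Goundan and Schulz, we omit the grouping by iterations, the LP duality lemma and the running minima. Compared with Calinescu et al., we omit the recursive partition and its invariant. Compared with the exchange approach, we omit the intermediate independent sets and the induction that maintains them, and a count replaces the exchange lemma.

The proof uses the oracle only through (G1) and (G2). It therefore also covers the *hybrid* oracle of Goundan and Schulz, which searches among admissible elements only.

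### 5.2. $p$-Systems and Early Termination

For a real number $p\ge1$, an independence system is a **$p$-system** if $|B|\le p|B'|$ whenever $B$ and $B'$ are maximal independent subsets of the same subset of $E$. Fisher et al. (1978) remarked that their bound extends to such systems, and Calinescu et al. (2011) gave a proof. The sorting argument also extends, whether or not $p$ is an integer, and it does not require the algorithm to run to completion.

**THEOREM 4.** *Let $f$ be normalized, nondecreasing and submodular, let $(E,\mathcal F)$ be a $p$-system, and let $T\in\mathcal F$. Then every run of the GREEDY ALGORITHM has $K\ge|T|/p$, and*

$$f(T)\le(\alpha p+1)f(S_j)\qquad\text{for every integer } j \text{ with } |T|/p\le j\le K.$$

*Proof.* Let $X$ be the set of elements of $T$ blocked by some given $A\in\mathcal F$. Then $A$ is a maximal independent subset of $A\cup X$, and the independent set $X$ is contained in one. Hence $|X|\le p|A|$. Taking $A=S_K$ gives $|T|\le pK$.

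List the numbers $\rho_t(S_j)$, $t\in T$, as $w_1\ge w_2\ge\cdots$, followed by zeros. The function $w(x)=w_{\lfloor x\rfloor+1}$ is nonincreasing on $[0,\infty)$ and vanishes for $x\ge pj$. For $i<j$, the set $S_i$ blocks fewer than $\lfloor pi\rfloor+1$ elements of $T$. The argument for (2), with $S_j$ in place of $S$, thus gives $w(pi)\le\alpha\delta_i$. By (1),

$$f(T)-f(S_j)\le\int_0^{pj}w(x)\,dx\le p\sum_{i=0}^{j-1}w(pi)\le\alpha p\,f(S_j).\qquad\square$$

## 6. Concluding Remarks and Open Questions

The bound $\alpha M+1$ rests on one fact. After $i$ selections, at most $Mi$ optimal elements are blocked, so the next gain is at least $1/\alpha$ times the $(Mi+1)$st largest final marginal value of an optimal element. We close with two questions about how far this argument reaches.

- Feldman et al. (2020) analyze an algorithm that grows several greedy solutions at once, for objectives that need not be monotone. Can sorting replace the backward recursion in their analysis?
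- Feldman and Ward (2026) improve on the greedy guarantee over matroid intersections with a different algorithm. Can a comparison of sorted lists replace any of the exchange arguments used there?
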